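\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,xspace}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Fi}{\mathcal{F}}
\newcommand{\Ks}{K_{\mathrm{sync}}}
\newcommand{\Kh}{K_{\mathrm{hard}}}
\newcommand{\Wait}{\mathrm{Wait}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\onere}{\textsc{One-Retry}\xspace}
\newcommand{\expo}{\textsc{Exponential}\xspace}
\newcommand{\ed}{\textsc{Expected-Deadline}\xspace}
\newcommand{\hd}{\textsc{Hard-Deadline}\xspace}

\title{The energy price of a hard deadline\\ in checkpointed workflows of long divisible tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
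We study the energy needed to run a workflow of divisible tasks by a deadline, when transient failures are handled by checkpointing and re-execution. The task graph is arbitrary, its mapping is given, and speeds are continuous and unbounded. Chunk sizes and speeds may react to all failures observed so far. For a fixed graph whose task sizes and deadline are multiplied by $N$, we determine the optimal expected energy up to an additive constant. We treat two failure models: one failure per chunk (assuming that the nominal chunks fail with probability less than one), and unlimited Exponential failures. In both, the optimum is $N\En_0+\Ks\ln N+O(1)$ for a deadline met in expectation. In the first model, a hard deadline adds $\Kh\ln N+O(1)$, whereas every static plan pays $\Omega(N)$ for it. In the second, a miss probability $\varepsilon\in[\exp(-N^{1/3}),1/N]$ adds $\Kh\ln N+\beta\ln(1/\varepsilon)+O(1)$. All coefficients are given explicitly by one concave flow problem. When failures are rare, they say that each independent cycle of synchronization costs about $\ln N$ checkpoints, and that a hard deadline costs about $\ln N$ more, whatever the graph.
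\end{abstract}

\section{Introduction}

A processor saves energy by running slowly, and survives failures by taking checkpoints and redoing lost work. Both techniques use up the time available before a deadline. How much energy can be saved therefore depends on whether the deadline must hold on average (a soft deadline) or in every execution (a hard deadline).

Aupy, Benoit, Melhem, Renaud-Goud and Robert~\cite{abmrr} compared these two requirements for a single divisible task. In their model, chunk sizes and speeds are fixed in advance and each chunk fails at most once. Their work leads to three questions. First, how much of the cost of a hard deadline is unavoidable, and how much comes from fixing the plan in advance? Second, what happens for a workflow, the extension that they propose in their conclusion? Third, they observe that no hard deadline is possible if re-executions can fail too. What does it then cost to make a miss very unlikely?

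We answer the three questions for long divisible tasks with a given mapping and unbounded continuous speeds. We fix a task graph, multiply the task sizes and the deadline by $N$, and optimize over all adaptive policies. Our main contribution is the value of the optimal expected energy:
\[
\begin{array}{ll}
\text{deadline met in expectation:} & N\En_0+\Ks\ln N+O(1),\\[2pt]
\text{deadline always met:} & N\En_0+(\Ks+\Kh)\ln N+O(1),\\[2pt]
\text{deadline missed with probability at most }\varepsilon: & N\En_0+(\Ks+\Kh)\ln N+\beta\ln(1/\varepsilon)+O(1).
\end{array}
\]
The second line is for the failure model of~\cite{abmrr}. There we assume that the linearized failure probability of the nominal chunks is below one, which is true for small failure rates. The third line is for unlimited Exponential failures and $\exp(-N^{1/3})\le\varepsilon\le1/N$. The first line holds in both models. The $O(1)$ terms depend on the instance, but not on $N$ or $\varepsilon$. One feedback rule attains all three bounds.

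The logarithms have a simple origin. Absorbing a delay $\xi$ within a remaining time $\rho$ has a second-order cost proportional to $\xi^2/\rho$. A task that must end at a prescribed date therefore pays a harmonic sum, $\kappa\ln N$. Tasks that meet at a join need only end \emph{together}. They can let their common date drift, which saves a weighted average of their coefficients $\kappa$. A hard deadline removes this freedom at the last join only. The main difficulty is to prove that no policy does better, although a policy chooses the dates of the joins and each processor has its own checkpoint times.

Our second contribution is to interpret the coefficients. For rare failures, $\kappa$ is close to the cost of one checkpoint, its duration being converted into energy at the marginal price of time. The coefficient $\Ks$ counts the independent cycles of synchronization, and $\Kh$ counts one more. In contrast, a static plan loses $\Omega(N)$ under a hard deadline.

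Section~\ref{sec.related} reviews earlier work and Section~\ref{sec.framework} defines the problems. Section~\ref{sec.nominal} constructs the coefficients. The lower bound is in Section~\ref{sec.lower} and the matching policy in Section~\ref{sec.upper}. We combine them in Section~\ref{sec.main}, compare the deadline types in Section~\ref{sec.compare}, and conclude in Section~\ref{sec.conclusion}.

\section{Related work}
\label{sec.related}

The closest work is~\cite{abmrr}, from which we take the cost model, the two failure models and the distinction between the two deadlines. That paper studies the structure of static plans for one task; we do not use its structural results or its conjecture. Benoit et al.~\cite{reexec} compute an energy-optimal checkpointing period with a separate re-execution speed, in the tradition of Young and Daly~\cite{young,daly}. Chains of tasks with speed scaling and verifications are treated in~\cite{assessing}. Adapting the speed to the failures that actually occur is an established idea in real-time systems~\cite{melhem,zhang}.

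Without failures, the energy of a mapped task graph is minimized by convex programming~\cite{reclaiming}. The flow dual of such time--cost problems goes back to Fulkerson~\cite{fulkerson}, and we use it to define the nominal schedule. With failures and fixed speeds, deciding which atomic tasks to checkpoint is NP-complete even for joins~\cite{workflows}, and applying the Young/Daly period to each task can perform poorly when many tasks run in parallel~\cite{notgood}. These papers do not determine the optimal adaptive energy under a deadline.

Logarithmic losses are known in online resource allocation~\cite{lueker,bray}. In dynamic pricing, Jasin~\cite{jasin} shows that repeatedly re-solving the deterministic relaxation loses $O(\ln N)$. Wang and Wang~\cite{wang} show that re-solving is within a constant of the optimal policy in nondegenerate instances, and that the logarithmic gap to the relaxation is real for one product. A single task with a hard deadline is a problem of the same kind. Our rule for correcting the speed, and the idea of stopping it when the correction becomes large, come from this literature. There the horizon is given, whereas the dates of our joins are decisions. The moving targets of Section~\ref{sec.upper} and the matching bound of Section~\ref{sec.lower} address this difference. That bound uses martingales as Lagrange multipliers, a classical device~\cite{rw}.

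\section{Framework}
\label{sec.framework}

We describe the model, and then the optimization problems. Table~\ref{tab} collects the notation.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
$NW_v$, $ND$ & work of task $v$, deadline\\
$T_C$, $E_C$, $\lambda$ & checkpoint time, checkpoint energy, failure rate\\
$\En$, $T$ & total energy, makespan\\
$S_v$, $F_v$, $I_v$ & start time, finish time, internal idle time of task $v$\\
$\mu_v$, $M$ & price of time for task $v$, and for the deadline\\
$Nd_v$ & nominal duration of task $v$\\
\hline
\end{tabular}
\caption{Notation.}
\label{tab}
\end{table}

\subsection{Model}

A workflow is a directed acyclic graph with task set $V$. Task $v$ has $NW_v>0$ units of divisible work, and can start when its predecessors have finished. The mapping is given. As in~\cite{reclaiming}, the order of the tasks on each processor is encoded by edges of the graph. Executing $w$ units of work in time $x$, at speed $w/x$, uses energy $w^3/x^2$. Every positive speed is allowed, and idling is free. A checkpoint takes time $T_C>0$ and energy $E_C>0$. The failure rate is $\lambda>0$.

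A task is executed as a sequence of \emph{steps}, possibly separated by idle periods. Each step is specified by an \emph{action}, which includes a chunk size $w$ no larger than the remaining work. The chunk is run for a time $x$ and checkpointed. At the end of this checkpoint, the \emph{detection} tells whether the chunk has failed. We consider two models.
\begin{itemize}
\item \onere. An action is a triple $(w,x,y)$. The chunk fails with probability $p=\lambda(x+T_C)$, which must be at most $1$. In that case it is run again for a time $y$ and checkpointed, and this re-execution succeeds. The step comprises both executions. This is the model of~\cite{abmrr} with a free re-execution speed.
\item \expo. An action is a pair $(w,x)$. The chunk fails with probability $p=1-\exp(-\lambda(x+T_C))$. A failed step completes no work, and the next action is chosen freely. There is no bound on the number of failures.
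\end{itemize}
Let $\tau$ be the duration of a step. Its expected duration, energy and completed work are
\[
\begin{array}{llll}
\text{\onere:}&\bar\tau=x+T_C+p(y+T_C),&\bar e=\frac{w^3}{x^2}+E_C+p\big(\frac{w^3}{y^2}+E_C\big),&\bar w=w;\\[4pt]
\text{\expo:}&\bar\tau=x+T_C,&\bar e=\frac{w^3}{x^2}+E_C,&\bar w=(1-p)w.
\end{array}
\]

A \emph{policy} chooses start times and actions from a random seed and from all past detections, on all processors. It must complete the workflow almost surely. Simultaneous detections are handled one at a time, in a fixed order, before new steps start. We number the steps $k=1,2,\dots$ in order of detection. Let $\Fi_k$ be generated by the seed and the first $k$ detections. The task $v_k$ and the action of step $k$ are $\Fi_{k-1}$-measurable, and given $\Fi_{k-1}$ the step fails with the probability stated above. This allows $y$ to be chosen at the detection, since it matters only in case of failure.

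\subsection{Optimization problems}

We minimize $\E(\En)$ over all policies, under one of three constraints.
\begin{itemize}
\item \ed: $\E(T)\le ND$, in either model. The infimum is $\En_{\mathrm{ED}}(N)$.
\item \hd: $T\le ND$ almost surely, in the \onere model. The infimum is $\En_{\mathrm{HD}}(N)$.
\item Miss probability $\varepsilon$: $\Pro(T>ND)\le\varepsilon$, in the \expo model. The infimum is $\En_\varepsilon(N)$.
\end{itemize}
The \emph{instance} consists of the graph and the numbers $W_v,D,T_C,E_C,\lambda$. It is fixed, and $N$ tends to infinity. The letter $A$ denotes positive constants that depend only on the instance and may change from line to line. Since $E_C>0$, a policy of finite expected energy makes a finite expected number of steps.

\section{The nominal schedule}
\label{sec.nominal}

We first optimize as if each step had its average outcome. We start with one step, move on to the workflow, and then measure the cost of deviating from the result.

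\subsection{With a single step}

Give time a price $\mu\ge0$, in units of energy. The cost per unit of work of an action $a$, and its best value, are
\[
\ell(a,\mu)=\frac{\bar e+\mu\bar\tau}{\bar w},\qquad \nu(\mu)=\inf_a\ell(a,\mu).
\]
The infimum ranges over all positive vectors $a$, ignoring the condition $p\le1$. Distances between actions are measured in logarithmic coordinates.

\begin{lemma}
\label{lem.step}
Let $\mu>0$, or $\mu\ge0$ in the \expo model. The infimum is attained at a unique action $a(\mu)$, which is smooth in $\mu$. We have $\nu'(\mu)=\bar\tau/\bar w$ at $a(\mu)$, and $\nu''(\mu)<0$. The difference $\ell(a,\mu)-\nu(\mu)$ is at least a positive multiple of $\min(1,\mathrm{dist}(a,a(\mu))^2)$.

Moreover, $\nu$ is continuous on $[0,\infty)$ and $\nu(\mu)=o(\mu)$ at infinity. In the \onere model, $\nu'(0^+)=\infty$.
\end{lemma}

\begin{proof}
The function $\ell(\cdot,\mu)$ is a sum of monomials with positive coefficients (a convergent series in the \expo model). It contains $w^2x^{-2}$ and $w^{-1}$, and also $w^2y^{-2}$ in the \onere model. These exponent vectors span the space, so the Hessian in logarithmic coordinates is positive definite everywhere.

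Put $c=E_C+\mu T_C$. The best $y$ is $w(2/\mu)^{1/3}$. Minimizing also over $w$ gives
\begin{equation}
\label{eq.nu}
\nu(\mu)=\frac{3}{2^{2/3}}\min_{x>0}
\begin{cases}
\big(\mu+(1+p)c/x\big)^{2/3}+p\,\mu^{2/3}&\text{(\onere)},\\
\exp(\lambda(x+T_C))\,(\mu+c/x)^{2/3}&\text{(\expo)}.
\end{cases}
\end{equation}
Both expressions tend to infinity as $x\to0$ and as $x\to\infty$, so a minimizer exists. Convexity gives its uniqueness and the growth bound. The implicit function theorem gives smoothness. In the \expo model, it also continues the critical point $a(\mu)$ to slightly negative $\mu$.

Differentiating gives $\nu'=\bar\tau/\bar w$ and $\nu''=-\nabla(\bar\tau/\bar w)^{\top}(\nabla^2\ell)^{-1}\nabla(\bar\tau/\bar w)$. The gradient is nonzero because $\bar\tau/\bar w$ is proportional to $1/w$.

As an infimum of nondecreasing affine functions, $\nu$ is continuous at $0$. It is $o(\mu)$ because $\bar\tau/\bar w$ can be arbitrarily small. In the \onere model, $\nu'(\mu)\ge py/w\ge\lambda T_C(2/\mu)^{1/3}$.
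\end{proof}

\subsection{With a workflow}

Build a network with a source, a sink, and an arc $v^-\to v^+$ for each task $v$. Add a \emph{link} $i^+\to v^-$ for each edge $(i,v)$, a link from the source to $v^-$ for each entry task, and a link from $v^+$ to the sink for each exit task. For a nonnegative flow $f$ from the source to the sink, let $M$ be its value and $\mu_v$ the flow through task $v$. Define
\begin{equation}
\label{eq.flow}
\En_0=\max_f\Big(\sum_vW_v\,\nu(\mu_v)-MD\Big).
\end{equation}
By Lemma~\ref{lem.step}, the maximum exists, and the optimal \emph{prices} $\mu_v$ and $M$ are unique. In the \onere model all prices are positive. The \emph{nominal action} of task $v$ is $a(\mu_v)$, and we put $d_v=W_v\nu'(\mu_v)$.

\begin{assumption}
\label{ass}
In the \onere model, every nominal action has $p<1$.
\end{assumption}

This assumption is in force throughout. It holds for all small $\lambda$ (Proposition~\ref{prop.rare}). The \expo model needs no assumption.

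The optimal flows form a convex set, so we can fix an optimal flow $f$ whose support contains the support of every other one. An \emph{event} is a connected component of the undirected graph formed by all the nodes and by the links with positive flow. The task arcs are not part of this graph. For an event $X$, let $J_X=\{v:v^+\in X\}$ be the set of tasks that end at $X$.

\begin{lemma}
\label{lem.events}
The events can be ordered as $X_0,\dots,X_m$ and given dates $0=t(X_0)\le\dots\le t(X_m)=D$ with the following properties. The source is in $X_0$ and the sink is in $X_m$. No link leads to an earlier event. If $v^-\in X'$ and $v^+\in X$, then $t(X)=t(X')+d_v$.
\end{lemma}

\begin{proof}
Give task $v$ the length $d_v$. Adding flow along a source--sink path cannot improve~\eqref{eq.flow}, so every path has length at most $D$. Removing flow cannot improve it either, so a path with positive flow throughout has length exactly $D$. Give the sink the date $D$, and every other node its earliest date. Each link with positive flow lies on a path of length $D$, so its ends have the same date. Dates are thus constant on events.

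Contract the events and delete the links inside them. Suppose that a directed cycle remains. Dates are constant along it, so it contains no task, and consists of links without flow. Inside each event, join its consecutive links by an undirected path of links with positive flow. Pushing a small amount around the resulting closed walk changes neither the $\mu_v$ nor $M$, and enlarges the support of $f$. This is impossible. We can therefore sort the events by date and break ties topologically.
\end{proof}

We now define the coefficients. The \emph{progress} $\omega$ of a step of task $v$ is its completed work multiplied by $\nu'(\mu_v)$. Progress is measured in units of time: task $v$ needs a total progress $Nd_v$, and its nominal action has $\bar\omega=\bar\tau$, where $\bar\omega=\E(\omega)$. Let
\begin{equation}
\label{eq.kappa}
h_v=-\frac{\nu'(\mu_v)}{\nu''(\mu_v)},\qquad
\kappa_v=\frac{h_v}{2}\cdot\frac{\mathrm{Var}(\tau-\omega)}{\bar\tau}
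=\frac{h_v}{2}\cdot
\begin{cases}
p(1-p)(y+T_C)^2/\bar\tau&\text{(\onere)},\\
(x+T_C)\,p/(1-p)&\text{(\expo)},
\end{cases}
\end{equation}
evaluated at the nominal action. For $v\in J_X$, let $\pi_v=h_v/\sum_{i\in J_X}h_i$. With $p_0=1-\exp(-\lambda T_C)$, set
\begin{equation}
\label{eq.K}
\Ks=\sum_{v\in V}(1-\pi_v)\kappa_v,\qquad
\Kh=\sum_{v\in J_{X_m}}\pi_v\kappa_v,\qquad
\beta=\frac{M\,T_C}{\ln(1/p_0)}.
\end{equation}

\subsection{Cost of a deviation}

For an action of task $v$, define its \emph{drift}, its \emph{noise} and its \emph{excess cost} by
\[
b=\bar\tau-\bar\omega,\qquad \xi=\tau-\omega-b,\qquad r=\bar e+\mu_v\bar\tau-\nu(\mu_v)\bar w\ \ge0.
\]
The noise has mean zero; let $q$ be its variance. Fix a small closed ball around $a(\mu_v)$ on which $p<1$. Actions in this ball are \emph{good}, and the others are \emph{bad}.

\begin{lemma}
\label{lem.local}
The following hold for each task $v$.
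\begin{enumerate}
\item[(a)] A good action has $w,\tau,\omega,|\xi|\le A$, $\ \bar\omega\ge1/A$, and $|q-2\kappa_v\bar\omega/h_v|\le A\sqrt r$.
\item[(b)] Suppose that $\mu_v>0$. A bad action has $\bar\tau+\bar\omega\le Ar$. Every action satisfies
\begin{equation}
\label{eq.dual}
r+\delta b\ \ge\ -\frac{\delta^2}{2h_v}(1+A|\delta|)\,\bar\omega\qquad\text{for all }|\delta|\le1/A.
\end{equation}
\item[(c)] For $|u|\le1/A$, there is a good action $a_v[u]$ with
\[
b=-u\bar\omega,\qquad r\le\tfrac12h_vu^2\bar\omega+A|u|^3,\qquad q\le2\kappa_v\bar\omega/h_v+A|u|.
\]
\item[(d)] Any remaining progress $\rho>0$ can be completed by a \emph{sprint} of expected total excess cost at most $A(1+\rho^3)$. The law of its duration does not depend on $\rho$. This duration is bounded in the \onere model. In the \expo model, it exceeds $t$ with probability at most $Ap_0^{t/T_C}$.
\end{enumerate}
\end{lemma}

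\begin{proof}
We have $r=\bar w\,(\ell(a,\mu_v)-\nu(\mu_v))$. By Lemma~\ref{lem.step}, a good action is at distance at most $A\sqrt r$ from the nominal one, which gives (a) by smoothness. By the same lemma, a bad action has $\bar\omega\le Ar$.

The definition of $\nu(\mu_v+\delta)$ gives
\[
r+\delta b\ge\big(\nu(\mu_v+\delta)-\nu(\mu_v)-\delta\nu'(\mu_v)\big)\bar w,
\]
and~\eqref{eq.dual} follows by Taylor's formula. A fixed negative $\delta$ yields $\bar\tau\le A(r+\bar\omega)$, which completes (b).

For (c), take $a(\mu_v+\delta)$, where $\delta=h_vu+O(u^2)$ solves $\nu'(\mu_v+\delta)=(1-u)\nu'(\mu_v)$. If $\mu_v=0$, we use the continued critical point and its value in place of $a(\cdot)$ and $\nu$. Then $b=-u\bar\omega$ and $r/\bar w=\nu(\mu_v+\delta)-\delta\nu'(\mu_v+\delta)-\nu(\mu_v)$. Taylor's formula gives both bounds.

For (d), put all the remaining work in one chunk. In the \onere model, use a fixed $x=y$ with $p\le1$. In the \expo model, use $x=j^{-2}$ at the $j$-th attempt. The first $j$ attempts take time at most $jT_C+2$, and they all fail with probability at most $\prod_{n\le j}(p_0+\lambda n^{-2})\le Ap_0^j$. The $j$-th attempt has $r\le\bar e+\mu_v\bar\tau\le A(1+\rho^3j^4)$, and we sum over $j$.
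\end{proof}

Consider an execution and a time $T'\ge T$. Give the source, $v^-$, $v^+$ and the sink the times $0$, $S_v$, $F_v$ and $T'$. The \emph{slack} of a link is the difference between the times of its head and of its tail, which is nonnegative. Define
\[
\Wait=\sum_v\mu_vI_v+\sum_{\text{links }\alpha}f_\alpha\,\mathrm{slack}(\alpha).
\]

\begin{lemma}
\label{lem.identity}
If $\En$ and $T'$ are integrable, then
\begin{equation}
\label{eq.identity}
\E(\En)=N\En_0+M\big(ND-\E(T')\big)+\E\sum_kr_k+\E(\Wait).
\end{equation}
\end{lemma}

\begin{proof}
By the definition of $r$,
\[
\E\sum_kr_k=\E(\En)+\sum_v\mu_v\E(F_v-S_v-I_v)-N\sum_vW_v\nu(\mu_v).
\]
Flow conservation gives $MT'=\sum_v\mu_v(F_v-S_v-I_v)+\Wait$. Substitute this and use~\eqref{eq.flow}.
\end{proof}

\section{Lower bound}
\label{sec.lower}

In this section, policies have finite expected energy and makespan. We show that tasks cannot end together, or at a prescribed date, without paying a logarithmic excess cost.

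\begin{lemma}
\label{lem.lower}
Let $J=J_X$ be nonempty, with $\mu_v>0$ for all $v\in J$, and let $\eta>0$. For an integrable random time $\Theta$, put $Z=\sum_{v\in J}(|F_v-\Theta|+I_v)$. Every policy satisfies
\[
\E\sum_{k:\,v_k\in J}r_k+\eta\,\E(Z)\ \ge\ \sum_{v\in J}(1-\pi_v)\kappa_v\ln N-O(1).
\]
If $\Theta$ is deterministic, the same holds with $\sum_{v\in J}\kappa_v$ as the coefficient of $\ln N$. The $O(1)$ term depends only on the instance and on $\eta$.
\end{lemma}

\begin{proof}
We perturb the prices of the tasks of $J$ by a martingale driven by their noise. Define a matrix on $J\times J$ by $P_{vi}=h_v(\one_{v=i}-\pi_i)$ for the first claim, and by $P_{vi}=h_v\one_{v=i}$ for the second. In both cases,
\begin{equation}
\label{eq.P}
\sum_{v\in J}P_{vi}^2/h_v=P_{ii},
\end{equation}
and the claimed coefficient is $K=\sum_iP_{ii}\kappa_i/h_i$. In the first case, each column of $P$ sums to zero.

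We will choose a constant $B$, and then a large constant $L$. Below, $A$ depends on neither, while $O(1)$ may depend on both. Sums over steps are restricted to the tasks of $J$. Let $\rho_{v,k}$ be the remaining progress of task $v$ before step $k$ is counted, and put
\[
g_k=\frac1{L+\rho_{v_k,k}},\qquad \gamma_k=\frac1{L+\max_{v\in J}\rho_{v,k}}.
\]
Both are $\Fi_{k-1}$-measurable. The sequence $\gamma_k$ is nondecreasing, and $\gamma_k\le g_k\le1/L$ when $v_k\in J$. For each $i\in J$, comparison with an integral gives, in every execution,
\begin{equation}
\label{eq.sum}
\sum_{k:\,v_k=i}g_k^{5/4}\omega_k\le4L^{-1/4}.
\end{equation}
In particular, $\E\sum_kg_k^{5/4}\bar\omega_k\le A$ and $\E\sum_{k\text{ good}}g_k^{5/4}\le A$.

\paragraph{The martingale.}
Define vectors $\delta_k\in\mathbb R^J$ by $\delta_0=0$ and
\[
\delta_{k,v}=\delta_{k-1,v}+\chi_k\gamma_kP_{vv_k}\xi_k.
\]
Here $\chi_k=1$ if step $k$ is a good step of a task of $J$ and $k_0\le k<k_1$. Otherwise $\chi_k=0$ and $\delta_k=\delta_{k-1}$. The index $k_0$ is the first $k$ with $\max_{v\in J}\rho_{v,k}<N\min_{v\in J}d_v$, and $k_1$ is the first $k$ with $\|\delta_{k-1}\|>\gamma_k^{1/4}$. Then $(\delta_k)$ is a martingale, and $\|\delta_{k-1}\|,\|\delta_k\|\le2\gamma_k^{1/4}$ when $L$ is large. Let $\delta_\infty$ be its final value. We bound from both sides the quantity
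\[
Q=\E\sum_k\chi_k\gamma_kP_{v_kv_k}q_k.
\]

\paragraph{Upper bound on $Q$.}
For each $v\in J$,
\[
\sum_{k:\,v_k=v}(b_k+\xi_k)=F_v-S_v-I_v-Nd_v.
\]
Multiply by $\delta_{\infty,v}$, take expectations and sum over $v$. All tasks of $J$ have started before detection $k_0$, and the martingale is zero until then. Hence the terms $S_v+Nd_v$ contribute nothing. Also $\E(\Theta\sum_v\delta_{\infty,v})=0$: the sum vanishes in the first case, and $\Theta$ is constant in the second. On the left, the martingale property lets us replace $\delta_\infty$ by $\delta_k$ in term $k$. We obtain
\begin{equation}
\label{eq.cov}
Q+\E\sum_k\delta_{k-1,v_k}b_k=\E\sum_v\delta_{\infty,v}(F_v-\Theta-I_v)\le AL^{-1/4}\E(Z).
\end{equation}

For a step $k$ of task $v$, apply~\eqref{eq.dual} with $\delta=\delta_{k-1,v}/(1-Bg_k^{1/4})$. For large $L$, and for a constant $B'$ depending on $B$, this gives
\begin{equation}
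\label{eq.perstep}
-\delta_{k-1,v}b_k\le(1-Bg_k^{1/4})r_k+\frac{\delta_{k-1,v}^2}{2h_v}(1+B'g_k^{1/4})\bar\omega_k.
\end{equation}
To sum the last term, let $U_{v,k}=(L+\rho_{v,k})+\frac43B'(L+\rho_{v,k})^{3/4}$. By concavity, a step of $v$ satisfies $(1+B'g_k^{1/4})\omega_k\le U_{v,k}-U_{v,k+1}$. Summation by parts gives
\[
\E\sum_{k:\,v_k=v}\delta_{k-1,v}^2(1+B'g_k^{1/4})\bar\omega_k
\le\E\sum_k(\delta_{k,v}^2-\delta_{k-1,v}^2)\,U_{v,k+1}.
\]
Only good steps contribute on the right. For them, $|\delta_{k,v}^2-\delta_{k-1,v}^2|\le A\gamma_k^{5/4}$ and $U_{v,k}-U_{v,k+1}=O(1)$. By~\eqref{eq.sum}, replacing $U_{v,k+1}$ by $U_{v,k}$ changes the expectation by $O(1)$. Now $U_{v,k}$ is $\Fi_{k-1}$-measurable, and $\gamma_kU_{v,k}\le1+\frac43B'\gamma_k^{1/4}$. The right-hand side is therefore at most
\[
\E\sum_k\chi_k\gamma_k^2P_{vv_k}^2q_kU_{v,k}+O(1)\le\E\sum_k\chi_k\gamma_kP_{vv_k}^2q_k+O(1).
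\]
Divide by $2h_v$ and sum over $v$. By~\eqref{eq.P}, the result is at most $Q/2+O(1)$. With~\eqref{eq.cov} and~\eqref{eq.perstep}, we get
\begin{equation}
\label{eq.Qup}
\frac Q2\le\E\sum_kr_k-B\,\E\sum_kg_k^{1/4}r_k+AL^{-1/4}\E(Z)+O(1).
\end{equation}

\paragraph{Lower bound on $Q$.}
Put $\Gamma=\E\sum_kg_k^{1/4}r_k+L^{-1/4}\E(Z)$. Fix $i\in J$, and write $\sum'$ for a sum over the good steps of task $i$. We need four estimates.

\smallskip
\noindent\emph{(i) $\E\sum'g_k\omega_k\ge\ln N-A\Gamma-O(1)$.}
Split the integral $\int_0^{Nd_i}dz/(L+z)$ according to the steps of $i$. A good step contributes $-\ln(1-g_k\omega_k)\le g_k\omega_k+Ag_k^2$. For a bad step, bound the integrand by $(L+z)^{-1/2}$. The step then contributes at most $2g_k^{1/2}\omega_k$, whose conditional mean is at most $Ag_k^{1/4}r_k$.

\smallskip
\noindent\emph{(ii) $\E\sum'(g_k-\gamma_k)\omega_k\le A\Gamma+O(1)$.}
This says that the tasks must advance together. Let $k$ be a good step of $i$, detected at time $t\le F_i$, and let $v\in J\setminus\{i\}$. The steps $k'>k$ of $i$ last at least $F_i-t-I_i-A$ in total. The steps $k'>k$ of $v$, except perhaps the first, start no earlier than $t$, so they last at most $(F_v-t)^+$ in total. The first one lasts at most $A$ unless it is bad. Hence
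\[
\sum_{k'>k,\ v_{k'}=v}\tau_{k'}-\sum_{k'>k,\ v_{k'}=i}\tau_{k'}\le A+Z+\sum_{k'>k\text{ bad}}\tau_{k'}.
\]
Write $\omega=\tau-b-\xi$, condition on $\Fi_k$, and use Lemma~\ref{lem.local}(b). This gives
\[
\rho_{v,k}-\rho_{i,k}\le\rho_{v,k+1}-\rho_{i,k+1}\le\E\Big(A+Z+\sum_{k'>k}(|b_{k'}|+Ar_{k'})\ \Big|\ \Fi_k\Big).
\]
We have $g_k-\gamma_k=g_k\gamma_k(\max_v\rho_{v,k}-\rho_{i,k})$. Moreover $\gamma_k\le g_k^{1/4}$, and $\gamma_k\le g_k^{1/4}g_{k'}^{3/4}$ for $k'>k$. Since~\eqref{eq.sum} holds in every execution,
\[
\E\sum\nolimits'(g_k-\gamma_k)\omega_k\le4L^{-1/4}\,\E\Big(A+Z+\sum_kg_k^{3/4}(|b_k|+Ar_k)\Big).
\]
Finally, \eqref{eq.dual} with $\delta=\pm g_k^{1/2}$ gives $g_k^{3/4}|b_k|\le g_k^{1/4}r_k+Ag_k^{5/4}\bar\omega_k$, and (ii) follows.

\smallskip
\noindent\emph{(iii) $\E\sum'(1-\chi_k)\gamma_k\omega_k=O(1)$.}
The steps $k<k_0$ have $\gamma_k\le A/N$, so they contribute at most $A$. If $k_1$ is finite, the steps $k\ge k_1$ contribute at most
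\[
\ln(1/\gamma_{k_1})\le4\gamma_{k_1}^{-1/4}\le4\gamma_{k_1}^{-3/4}\|\delta_{k_1-1}\|^2
\le4\sum_k\gamma_k^{-3/4}\big(\|\delta_k\|^2-\|\delta_{k-1}\|^2\big).
\]
The last inequality is summation by parts, using that $\gamma_k^{-3/4}$ is nonincreasing. For the same reason, the last sum is nonnegative when $k_1$ is infinite. Its expectation is at most $A\,\E\sum_k\chi_k\gamma_k^{5/4}\le A$.

\smallskip
\noindent\emph{(iv) $\E\sum'\gamma_k|q_k-2\kappa_i\bar\omega_k/h_i|\le A\Gamma+O(1)$.}
This follows from Lemma~\ref{lem.local}(a) and $g_k\sqrt{r_k}\le g_k^{1/4}r_k+g_k^{7/4}$.

\smallskip
By (i)--(iii), $\E\sum'\chi_k\gamma_k\bar\omega_k\ge\ln N-A\Gamma-O(1)$. Applying (iv) and summing over $i$ gives
\begin{equation}
\label{eq.Qlow}
Q/2\ge K\ln N-A\Gamma-O(1).
\end{equation}

\paragraph{Choice of the constants.}
Take $B$ equal to the constant $A$ of~\eqref{eq.Qlow}. Then~\eqref{eq.Qup} and~\eqref{eq.Qlow} give
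\[
\E\sum_kr_k+AL^{-1/4}\E(Z)\ge K\ln N-O(1).
\]
It remains to take $L$ large enough that $AL^{-1/4}\le\eta$.
\end{proof}

\begin{proposition}
\label{prop.lower}
Uniformly over all policies and all numbers $D'\ge0$,
\begin{align}
\E(\En)&\ge N\En_0+M\big(ND-\E(T)\big)+\Ks\ln N-O(1),\label{eq.lowsoft}\\
\E(\En)+(M+1)\,\E(T-D')^+&\ge N\En_0+M(ND-D')+(\Ks+\Kh)\ln N-O(1).\label{eq.lowhard}
\end{align}
\end{proposition}

\begin{proof}
If $|J_X|\ge2$ or $X=X_m$, then each $v^+\in X$ is incident to a link with positive flow, so $\mu_v>0$. Two nodes of an event are connected by such links, so their times differ by at most $A\cdot\Wait$.

For~\eqref{eq.lowsoft}, take $T'=T$. Apply Lemma~\ref{lem.lower} to each event with $|J_X|\ge2$, taking for $\Theta$ the finish time of one task of $J_X$. The other events contribute nothing to $\Ks$. The variables $Z$ add up to at most $A\cdot\Wait$. We choose $\eta$ small and use~\eqref{eq.identity}.

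For~\eqref{eq.lowhard}, take $T'=D'+(T-D')^+$. Treat the events other than $X_m$ as before. If $J_{X_m}$ is nonempty, apply the second claim of the lemma to it, with $\Theta=D'$. The variables $Z$ now add up to at most $A(\Wait+(T-D')^+)$, and we conclude in the same way.
\end{proof}

\section{An adaptive policy}
\label{sec.upper}

\subsection{Description}

The policy has two parameters: a date $H^\star$ with $|H^\star-ND|\le\sqrt N$, and the choice of whether the last event is \emph{free} or \emph{pinned}. All other events are free. Let $L$ be a large constant, and let $N$ be large in terms of $L$. As before, $A$ does not depend on $L$.

Each event keeps a \emph{target} date $H$. The initial target of $X_j$ is
\[
(H^\star-20m\sqrt N)\,\frac{t(X_j)}{D}+20j\sqrt N\ =\ Nt(X_j)+O(\sqrt N).
\]
These values go from $0$ to $H^\star$, with gaps of at least $20\sqrt N$. Event $X_0$ fires at time $0$. For each other event $X$, with target $H$, the rules are as follows.
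\begin{enumerate}
\item A task $v\in J_X$ starts when the event containing $v^-$ fires. It never idles afterwards.
\item Before each step, at time $t$ and with remaining progress $\rho$, task $v$ computes its \emph{lag} $\Delta=t+\rho-H$ and the ratio $u=\Delta/\rho$. If $\rho\ge L$, $|u|\le\rho^{-1/4}$, and the \emph{alarm} of $X$ has not been raised, it makes a \emph{regular} step with action $a_v[u]$. Otherwise it raises the alarm of $X$, if necessary, and finishes with a sprint.
\item When a regular step $k$ of a task $i\in J_X$ is detected, $H$ increases by $\chi_k\pi_i\xi_k$, where $\chi_k\in\{0,1\}$ is defined below.
\item Event $X$ fires at the first time $T_X$ at which the previous event has fired, all tasks of $J_X$ have finished, and the target has been reached.
\end{enumerate}

The switch $\chi_k$ keeps the targets in order. It is $0$ if $X$ is pinned or if its alarm has been raised. Otherwise, say that a regular step of $i$ is in \emph{stage} $n\ge0$ if it starts with $2^{-n-1}Nd_i<\rho\le2^{-n}Nd_i$. Within stage $n$, we set $\chi_k=1$ until the accumulated noise of task $i$ in that stage first exceeds $2^{-n/4}\sqrt N$ in absolute value. We set $\chi_k=0$ for the later steps of the stage. Thus $\chi_k$ is $\Fi_{k-1}$-measurable.

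By Lemma~\ref{lem.events}, the policy respects the precedence constraints. A regular step leaves a progress of at least $L/2$ to be done, so every task ends with a sprint. Let $\Lambda$ be the total duration of the sprints. By Lemma~\ref{lem.local}(d), its mean is a constant and its tail is exponentially small, uniformly in $N$. Let $H_X$ be the final target of $X$.

\subsection{Analysis}

\begin{lemma}
\label{lem.timing}
Each target stays within $7\sqrt N$ of its initial value. All regular steps of the tasks of $J_X$ end by time $H_X$, and $H_X\le T_X\le H_X+\Lambda$. If $X$ is free and $i\in J_X$, then the sum of $(1-\chi_k)\omega_k/\rho_{i,k}$ over the regular steps of $i$ has expectation $O(1)$.
\end{lemma}

\begin{proof}
A task has $O(\ln N)$ stages, and its stage $n$ moves the target by at most $\pi_i(2^{-n/4}\sqrt N+A)$. The first claim follows from $\sum_n2^{-n/4}<7$ and $\sum_i\pi_i=1$. Consecutive targets thus stay at least $6\sqrt N$ apart.

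The detections of a task are at least $T_C$ apart, so a regular step contains at most $A$ detections. Hence it lasts at most $A$, and the target moves by at most $A$ meanwhile. At its start, $H-t=(1-u)\rho\ge L/2$. At the end of the last regular step of a task, the target is final. For large $L$, this step therefore ends by time $H_X$. So each sprint starts either by time $H_X$ or at the start of its task. By induction on the events, $T_X-H_X$ is at most the total duration of the sprints of the tasks that end at $X$ or at an earlier event.

The expected sum of the variances $q_k$ in stage $n$ is at most $A2^{-n}N$. By Kolmogorov's maximal inequality for martingales, the threshold of this stage is exceeded with probability at most $A2^{-n/2}$. The sum of $\omega_k/\rho_{i,k}$ over one stage is at most $2$. At most one regular step of $i$ is detected after the alarm. Summing over $n$ proves the last claim.
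\end{proof}

Fix $v\in J_X$ and number its regular steps $j=0,1,\dots$. By Lemma~\ref{lem.timing}, there are at most $AN$ of them. Let $\rho_j,\Delta_j,u_j$ be the values computed in rule~2 after $j$ regular steps, and put $\Phi_j=\Delta_j^2/\rho_j=\rho_ju_j^2$. The noise added to the lag during step $j$ is
\begin{equation}
\label{eq.zeta}
\zeta_j=\sum_k(\one_{v_k=v}-\chi_k\pi_{v_k})\,\xi_k,
\end{equation}
where $k$ ranges over the regular steps of tasks of $J_X$ that are detected during step $j$, its end included. Whether $k$ is in this range is known before detection $k$. Put $\zeta_j'=\zeta_j+u_j(\omega_j-\bar\omega_j)$. Both $\zeta_j$ and $\zeta'_j$ are bounded by $A$. Both have mean zero under $\E_j$, the expectation given the history at the start of step $j$. The drift of the step is $-u_j\bar\omega_j$, so $\Delta_{j+1}=u_j\rho_{j+1}+\zeta'_j$, and
\begin{equation}
\label{eq.Phi}
\Phi_{j+1}=\Phi_j-u_j^2\omega_j+2u_j\zeta'_j+\frac{(\zeta'_j)^2}{\rho_{j+1}}.
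\end{equation}

\begin{lemma}
\label{lem.stable}
Let $\Psi_j=(1+\Phi_j)^8/\rho_j$, and let $\Psi_{\mathrm{end}}$ be its value when the sprint starts. Then $\Phi_0$, $\Psi_{\mathrm{end}}$, $\sum_j\rho_j^{-5/4}$ and $\sum_j|u_j|^3$ all have expectation $O(1)$, the sums being over the regular steps.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem.events} and~\ref{lem.timing} give $|\Delta_0|\le A\sqrt N+\Lambda$. Since $\rho_0=Nd_v$, both $\Phi_0$ and $\Psi_0$ have bounded expectation. Comparison with an integral gives $\E\sum_j\rho_j^{-5/4}\le A\,\E\sum_j\omega_j\rho_j^{-5/4}=O(1)$.

Put $Y_j=1+\Phi_j$. By~\eqref{eq.Phi}, $|Y_{j+1}-Y_j|\le A(|u_j|+1/\rho_j)$. This is at most $AL^{-1/4}$, and its square is at most $AY_j/\rho_j$. Also $\E_j(Y_{j+1}-Y_j)\le(-\bar\omega_jY_j+A)/\rho_j$. Taylor's formula yields
\[
\E_j(Y_{j+1}^8-Y_j^8)\le(-8\bar\omega_jY_j^8+AY_j^7)/\rho_j.
\]
We have $\Psi_{j+1}-\Psi_j=(Y_{j+1}^8-Y_j^8+\omega_j\Psi_{j+1})/\rho_j$, and $\Psi_{j+1}\le2\Psi_j$ for large $L$. Since $\bar\omega_j\ge1/A$,
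\[
\E_j(\Psi_{j+1}-\Psi_j)\le\frac{-6\bar\omega_jY_j^8+AY_j^7}{\rho_j^2}\le\frac{A-Y_j^8/A}{\rho_j^2}.
\]
Summing over the regular steps shows that $\Psi_{\mathrm{end}}$ and $\sum_jY_j^8/\rho_j^2$ have bounded expectation. Finally,
\[
|u_j|^3\le(Y_j/\rho_j)^{3/2}\le\rho_j^{-5/4}+Y_j^8/\rho_j^2,
\]
as one sees by separating the cases $Y_j\le\rho_j^{1/6}$ and $Y_j>\rho_j^{1/6}$.
\end{proof}

\begin{proposition}
\label{prop.upper}
Let $K=\Ks$ if the last event is free, and $K=\Ks+\Kh$ if it is pinned. Uniformly in $H^\star$, the policy satisfies
\[
\E(\En)\le N\En_0+M(ND-H^\star)+K\ln N+O(1).
\]
\end{proposition}

\begin{proof}
We use~\eqref{eq.identity} with $T'=T_{X_m}$. The target of $X_m$ is a bounded martingale, so $\E(T')\ge\E(H_{X_m})=H^\star$. We bound the other terms for each event $X$ with $J_X\ne\emptyset$. The only links with positive flow outside these events leave the source, and they have no slack.

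\paragraph{Regular steps.}
Fix $v\in J_X$. Use Lemma~\ref{lem.local}(c), sum~\eqref{eq.Phi}, and note that $(\zeta'_j)^2/\rho_{j+1}\le\zeta_j^2/\rho_j+A\rho_j^{-5/4}$. By Lemma~\ref{lem.stable},
\[
\E\sum_jr_j\le\frac{h_v}2\,\E\sum_ju_j^2\omega_j+O(1)\le\frac{h_v}2\,\E\sum_j\frac{\zeta_j^2}{\rho_j}+O(1).
\]
The terms of~\eqref{eq.zeta} are martingale differences, so we may replace $\zeta_j^2$ by $\sum_k(\one_{v_k=v}-\chi_k\pi_{v_k})^2q_k$.

Suppose that a regular step $k$ of task $i$ is detected during step $j$. The starts of the two steps differ by at most $A$, and so do the targets at these starts. At both starts, $H-t=(1-u)\rho$ and $|u|\le\rho^{-1/4}$. Hence $1/\rho_j\le1/\rho_{i,k}+A\rho_{i,k}^{-5/4}$. Each detection falls in at most one step of each task $v$, and
\[
\sum_{v\in J_X}h_v(\one_{v=i}-\chi_k\pi_i)^2=h_i(1-\chi_k\pi_i).
\]
Sum over $v$, and use the bound on $q_k$ from Lemma~\ref{lem.local}(c). The expected excess cost of all regular steps of the tasks of $J_X$ is then at most
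\[
\sum_{i\in J_X}\kappa_i\,\E\sum_{k\text{ regular},\ v_k=i}(1-\chi_k\pi_i)\frac{\omega_k}{\rho_{i,k}}+O(1).
\]
In every execution, $\sum_k\omega_k/\rho_{i,k}\le\ln N+O(1)$. If $X$ is pinned, we obtain $\sum_i\kappa_i\ln N+O(1)$. If $X$ is free, the last claim of Lemma~\ref{lem.timing} gives $\sum_i(1-\pi_i)\kappa_i\ln N+O(1)$. These bounds add up to $K\ln N+O(1)$.

\paragraph{Sprints.}
Let $t_X$ be the time of the alarm of $X$, and $R=(H_X-t_X)^+$. The task that raises the alarm has $H_X-t_X=\rho-\Delta$ and $|\Delta|=\sqrt{\rho\Phi}$, so $R^3\le A(\rho^3+\Phi^3)$. If $\rho<L$, then $\rho^3+\Phi^3\le L^3+L\Psi$. Otherwise $\Phi>\sqrt\rho\ge1$, and both $\rho^3$ and $\Phi^3$ are at most $\Phi^6\le\Psi$. By Lemma~\ref{lem.stable}, $\E(R^3)=O(1)$.

Consider the sprint of any task $i\in J_X$. If $i$ made a regular step, the alarm was raised during its last regular step or at its end. At the start of that step, $(1-u)\rho=H-t\le R+A$. The sprint thus has $\rho\le2(R+A)$. If $i$ made no regular step, let $X'$ be the event containing $i^-$. Then $t_X\le S_i\le H_{X'}+\Lambda$, so
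\[
\rho=Nd_i\le2(H_X-H_{X'})\le2(R+\Lambda).
\]
By Lemma~\ref{lem.local}(d), the sprints have expected excess cost $O(1)$.

\paragraph{Waiting.}
All $I_v$ are zero. A link with positive flow in $X$ has slack $T_X-F_i$ for some $i\in J_X$. Since $F_i\ge t_X$, this is at most $R+\Lambda$. Hence $\E(\Wait)=O(1)$.
\end{proof}

\section{Optimal energy}
\label{sec.main}

We can now solve the three problems. The coefficients are those of~\eqref{eq.flow} and~\eqref{eq.K}.

\subsection{Expected deadline}

\begin{theorem}
\label{th.soft}
For every \expo instance, and every \onere instance satisfying Assumption~\ref{ass},
\[
\En_{\mathrm{ED}}(N)=N\En_0+\Ks\ln N+O(1).
\]
\end{theorem}

\begin{proof}
The lower bound is~\eqref{eq.lowsoft}. For the upper bound, leave the last event free and take $H^\star=ND-\E(\Lambda)$. By Lemma~\ref{lem.timing}, $\E(T)\le\E(H_{X_m})+\E(\Lambda)=ND$. Proposition~\ref{prop.upper} bounds the energy.
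\end{proof}

\subsection{Hard deadline}

\begin{theorem}
\label{th.hard}
For every \onere instance satisfying Assumption~\ref{ass},
\[
\En_{\mathrm{HD}}(N)=N\En_0+(\Ks+\Kh)\ln N+O(1).
\]
In particular, $\En_{\mathrm{HD}}(N)-\En_{\mathrm{ED}}(N)=\Kh\ln N+O(1)$.
\end{theorem}

\begin{proof}
The lower bound is~\eqref{eq.lowhard} with $D'=ND$. In this model, $\Lambda$ is bounded by a constant $\Lambda_{\max}$. Pin the last event at $H^\star=ND-\Lambda_{\max}$. By Lemma~\ref{lem.timing}, the deadline is met in every execution, and Proposition~\ref{prop.upper} bounds the energy.
\end{proof}

\subsection{Small miss probability}

\begin{theorem}
\label{th.eps}
For every \expo instance, uniformly for $\exp(-N^{1/3})\le\varepsilon\le1/N$,
\[
\En_\varepsilon(N)=N\En_0+(\Ks+\Kh)\ln N+\beta\ln(1/\varepsilon)+O(1).
\]
\end{theorem}

\begin{proof}
Let $D'=ND-T_C\ln(1/\varepsilon)/\ln(1/p_0)$. Then $p_0^{(ND-D')/T_C}=\varepsilon$ and $M(ND-D')=\beta\ln(1/\varepsilon)$.

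\paragraph{Upper bound.}
Pin the last event at $H^\star=D'-C$, where $C$ is a constant. This is allowed because $ND-D'=O(N^{1/3})$. If $\Lambda\le\sqrt N$, then by Lemma~\ref{lem.timing} all earlier events fire by time $H^\star$, and all sprints start by time $H^\star$. Lemma~\ref{lem.local}(d) gives
\[
\Pro(T>ND)\le\Pro(\Lambda>\sqrt N)+Ap_0^{(ND-H^\star)/T_C}\le A\exp(-\sqrt N/A)+Ap_0^{C/T_C}\varepsilon.
\]
This is at most $\varepsilon$ for large $C$ and $N$. Proposition~\ref{prop.upper} bounds the energy.

\paragraph{Lower bound.}
Consider a policy of finite expected energy with $\Pro(T>ND)\le\varepsilon$. Let $t\le ND$. If $T>t$, select a task that is unfinished at time $t$. At most $(ND-t)/T_C+1$ of its steps end in $(t,ND]$, and each fails with conditional probability at least $p_0$. If they all fail, the deadline is missed. Hence $\varepsilon\ge\Pro(T>t)\,p_0^{(ND-t)/T_C+1}$, that is,
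\[
\Pro(T>t)\le p_0^{(t-D')/T_C-1}.
\]
Integrating over $[D',ND]$ gives $\E(\min(T,ND)-D')^+=O(1)$.

Now modify the policy. Interrupt it if it is about to start a step that would end after $ND$, or if it has not finished at time $ND$. This happens only when $T>ND$. After an interruption, let the running steps end, and complete the workflow with nominal actions, reducing $w$ for the last chunk of each task. This takes $O(N)$ expected time and energy, given the history.

Since $\varepsilon N\le1$, the expected energy increases by $O(1)$. The new makespan $\widetilde T$ satisfies $\E(\widetilde T-D')^+=O(1)$. Applying~\eqref{eq.lowhard} to the modified policy completes the proof.
\end{proof}

\section{Comparison between \ed and \hd}
\label{sec.compare}

\subsection{Static plans}

A \emph{static} plan fixes all chunk sizes and speeds in advance, as in~\cite{abmrr}. The next result shows that the logarithmic gap of Theorem~\ref{th.hard} requires adaptivity.

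\begin{proposition}
In the \onere model, under Assumption~\ref{ass}, every static plan that meets the hard deadline has $\E(\En)\ge N\En_0+N/A$.
\end{proposition}

\begin{proof}
Let $\tau^{\max}=x+y+2T_C$. With positive probability, all chunks fail. Flow conservation in that execution gives $\sum_k\mu_{v_k}\tau_k^{\max}\le MND$. By the definition of $r$,
\[
\E(\En)-N\En_0\ge\sum_k\big(r_k+\mu_{v_k}(\tau_k^{\max}-\bar\tau_k)\big).
\]
A bad step has $r_k\ge\omega_k/A$. A good step has $\tau_k^{\max}-\bar\tau_k=(1-p)(y+T_C)\ge\omega_k/A$. All prices are positive, and the total progress is $N\sum_vd_v$.
\end{proof}

\subsection{Rare failures}

Suppose that all prices are positive. Then $J_{X_m}$ is the set of exit tasks, and $\Kh$ is a weighted average of their coefficients $\kappa_v$. Moreover, $J_X$ is nonempty for every $X\ne X_0$. The multigraph whose vertices are the events and whose edges are the tasks is therefore connected, and
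\[
\sum_v(1-\pi_v)=|V|-m
\]
is its number of independent cycles. Thus $\Ks$ is this number multiplied by a weighted average of the $\kappa_v$.

For example, a chain has $\Ks=0$ and $\Kh=\kappa$. For $n$ identical independent tasks on $n$ processors, $\Ks=(n-1)\kappa$ and $\Kh=\kappa$. The price of the hard deadline does not grow with $n$, because the expected deadline already forces the tasks to end together.

\begin{proposition}
\label{prop.rare}
Fix all the data except $\lambda$. In both models, for all small enough $\lambda$, the prices are positive, Assumption~\ref{ass} holds, and
\[
\kappa_v=(E_C+\mu_vT_C)\big(1+O(\sqrt\lambda)\big).
\]
\end{proposition}

\begin{proof}
Substitute $x=z/\sqrt\lambda$ in~\eqref{eq.nu}. For $\mu>0$, both expressions take the form $\mu^{2/3}(1+\sqrt\lambda\,\psi(z,\mu,\sqrt\lambda))$, where $\psi$ is smooth and $\psi(z,\mu,0)=z+2c/(3\mu z)$. This last function has a nondegenerate minimum at $z^2=2c/(3\mu)$. The implicit function theorem continues it to a critical point for small $\lambda$, which is the global minimum by convexity in $\ln x$. Hence, locally uniformly in $\mu>0$,
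\[
\lambda x^2=\frac{2c}{3\mu}+O(\sqrt\lambda),\qquad \nu(\mu)=3(\mu/2)^{2/3}+O(\sqrt\lambda),
\]
and the second estimate also holds for the first two derivatives.

The function $\nu$ is nonnegative, and nondecreasing in $\mu$ and in $\lambda$. So its convergence is uniform on bounded intervals, and the maximizers of~\eqref{eq.flow} stay bounded. The prices therefore converge to those of the problem with $\nu(\mu)=3(\mu/2)^{2/3}$, which are unique and positive.

It follows that $p=O(\sqrt\lambda)$. Up to factors $1+O(\sqrt\lambda)$, we have $h_v=3\mu_v$ and $y=x$, and the last factor of~\eqref{eq.kappa} is $\lambda x^2=2c/(3\mu_v)$. The product in~\eqref{eq.kappa} is then $c=E_C+\mu_vT_C$.
\end{proof}

The quantity $E_C+\mu_vT_C$ is the cost of one checkpoint at the price of time of task $v$. So each independent cycle costs about $\ln N$ checkpoints, and a hard deadline costs about $\ln N$ more. This is a statement about the coefficients: $N$ tends to infinity first, and the $O(1)$ terms of Section~\ref{sec.main} depend on $\lambda$.

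\section{Conclusion}
\label{sec.conclusion}

We have determined, up to an additive constant, the optimal adaptive energy of a fixed mapped workflow of long divisible tasks. With one failure per chunk and under Assumption~\ref{ass}, the linear cost of a hard deadline comes from planning in advance. An adaptive policy pays only $\Kh\ln N+O(1)$, and no policy pays less. With unlimited failures, and in the range of Theorem~\ref{th.eps}, the same term appears together with $\beta\ln(1/\varepsilon)$, the cost of reserving time for a final run of failed checkpoints.

Several restrictions remain. We have not tracked how the additive constants depend on the graph, so the results do not cover graphs that grow with $N$. The sprints use unbounded speeds, although they process only $O(1)$ work in expectation. A speed limit close to the nominal speeds could change the cost of a hard deadline. Atomic tasks, and mappings chosen at run time, are not covered either.

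\begin{thebibliography}{99}

\bibitem{workflows}
G.~Aupy, A.~Benoit, H.~Casanova, and Y.~Robert.
Checkpointing strategies for scheduling computational workflows.
\emph{International Journal of Networking and Computing}, 2016.

\bibitem{reclaiming}
G.~Aupy, A.~Benoit, F.~Dufoss\'e, and Y.~Robert.
Reclaiming the energy of a schedule: models and algorithms.
\emph{Concurrency and Computation: Practice and Experience}, 25(11):1505--1523, 2013.

\bibitem{abmrr}
G.~Aupy, A.~Benoit, R.~Melhem, P.~Renaud-Goud, and Y.~Robert.
Energy-aware checkpointing of divisible tasks with soft or hard deadlines.
arXiv:1302.3720, 2013.

\bibitem{reexec}
A.~Benoit, A.~Cavelan, V.~Le~F\`evre, Y.~Robert, and H.~Sun.
A different re-execution speed can help.
Inria Research Report 8888, 2016.

\bibitem{assessing}
A.~Benoit, A.~Cavelan, Y.~Robert, and H.~Sun.
Assessing general-purpose algorithms to cope with fail-stop and silent errors.
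\emph{ACM Transactions on Parallel Computing}, 2016.

\bibitem{notgood}
A.~Benoit, L.~Perotin, Y.~Robert, and H.~Sun.
Checkpointing workflows \`a la Young/Daly is not good enough.
\emph{ACM Transactions on Parallel Computing}, 2022.

\bibitem{bray}
R.~L. Bray.
Logarithmic regret in multisecretary and online linear programs with continuous valuations.
arXiv:1912.08917.

\bibitem{daly}
J.~T. Daly.
A higher order estimate of the optimum checkpoint interval for restart dumps.
\emph{Future Generation Computer Systems}, 22(3), 2006.

\bibitem{fulkerson}
D.~R. Fulkerson.
A network flow computation for project cost curves.
\emph{Management Science}, 7(2), 1961.

\bibitem{jasin}
S.~Jasin.
Reoptimization and self-adjusting price control for network revenue management.
\emph{Operations Research}, 62(5), 2014.

\bibitem{lueker}
G.~S. Lueker.
Average-case analysis of off-line and on-line knapsack problems.
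\emph{Journal of Algorithms}, 29(2), 1998.

\bibitem{melhem}
R.~Melhem, D.~Moss\'e, and E.~Elnozahy.
The interplay of power management and fault recovery in real-time systems.
\emph{IEEE Transactions on Computers}, 53(2), 2004.

\bibitem{rw}
R.~T. Rockafellar and R.~J.-B. Wets.
Nonanticipativity and $L^1$-martingales in stochastic optimization problems.
\emph{Mathematical Programming Study}, 6, 1976.

\bibitem{wang}
Y.~Wang and H.~Wang.
Constant regret re-solving heuristics for price-based revenue management.
arXiv:2009.02861.

\bibitem{young}
J.~W. Young.
A first order approximation to the optimum checkpoint interval.
\emph{Communications of the ACM}, 17(9), 1974.

\bibitem{zhang}
Y.~Zhang and K.~Chakrabarty.
Energy-aware adaptive checkpointing in embedded real-time systems.
In \emph{Design, Automation and Test in Europe (DATE)}, 2003.

\end{thebibliography}

\end{document}
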